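# PPML When Shocks Move Prices: Why Heavy Tails Bias Gravity Estimates and How to Remove the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the Poisson pseudo-maximum likelihood (PPML) gravity estimator assumes that bilateral shocks do not affect equilibrium prices. I let them enter market clearing, in a world of $N$ countries of comparable size with bounded covariates and independent positive shocks. If the shocks have Pareto tails with index $\alpha\in(1,2)$, the estimation error is dominated by an explicit deterministic term at the scale $N^{1-\alpha}$. Unless its coefficient vanishes, the coverage of sandwich, cluster-robust and country-subsampling intervals tends to zero. With more than two moments, the bias is at the scale of the standard error. If $\alpha<1$ and shocks and country sizes are i.i.d., PPML converges to $\alpha$ times the true coefficient. This holds for every identified design when incomes are fixed, and for balanced designs when wages adjust and $\alpha$ times the trade elasticity exceeds two. A cross-fitted rescaling of the flows makes PPML exactly invariant to the equilibrium response and, under a log-moment condition, restores valid inference.

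## 1. Introduction

The PPML estimator of Santos Silva and Tenreyro (2006) is the standard tool for the gravity equation $y_{ij}=A_iB_j\exp(x_{ij}'\beta_0)\varepsilon_{ij}$. Econometric theory treats $A_i$ and $B_j$ as fixed parameters. In trade theory they are equilibrium objects. The two views agree when $\varepsilon_{ij}$ is measurement error. When it is a taste, quality or unobserved cost shock, it enters demand, and $A_i$ and $B_j$ become functions of the errors.

Egger, Ji and Wang (2026, henceforth EJW) find that gravity residuals have Pareto tails with index $\alpha$ below two, and near one for migration and investment. They solve the equilibrium without shocks and multiply the resulting flows by shocks. They obtain a stable limit for PPML and prove that subsampling countries gives valid intervals. The first version of their paper (Section 6.5) argues informally that feedback from shocks to prices would leave the limit unchanged.

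Heavy tails make this feedback decisive. The stable limit is generated by flows of order $N^{2/\alpha}$, whereas a country's entire income is of order $N$. In equilibrium such flows cannot be paid for. Prices compress them, and they do so most on the routes where trade is cheap.

This paper makes three contributions. All assume bounded covariates and independent shocks, and the first two assume comparable country sizes.

First, I derive the error of PPML when mean-one shocks enter the equilibrium. For $\alpha\in(1,2)$ the stable limit disappears. The error is $-N^{1-\alpha}b_N$ to first order, for an explicit nonrandom $b_N$, while standard errors are $O_p(N^{-\alpha/2})$. If $b_N$ stays away from zero, the conventional intervals and the interval of EJW all have limiting coverage zero. With light tails there is a bias at the scale $1/N$ of the standard error.

Second, market clearing keeps the model well defined for $\alpha<1$, where the shock has no mean. A gravity equation then holds in the aggregate, with coefficient $\alpha\beta_0$, and PPML converges to this value. The result needs i.i.d. shocks and sizes. When wages adjust it also needs a balanced design and a trade elasticity above $2/\alpha$.

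Third, I give an estimator that does not depend on $A_i$ and $B_j$ at all. With mean-one shocks and a log-moment condition, it attains the minimax rate and yields valid intervals. It allows heteroskedasticity, zero flows, and country effects that are unbounded and depend on the shocks in any way. With i.i.d. shocks, a power transformation extends it to every $\alpha>0$.

**Literature.** Fernández-Val and Weidner (2016) show that two-way Poisson estimation has no first-order bias. Jochmans (2017) and Weidner and Zylkin (2021) develop related finite-variance theory. Fally (2015) links PPML fixed effects to the adding-up constraints, and Pfaffermayr (2020) imposes those constraints on the conditional mean. These papers do not derive the effect of prices responding to the errors. Egger and Nigai (2015) stress that unobserved trade costs distort gravity estimates, and Eaton, Kortum and Sotelo (2013) model random trade shares that add up.

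With incomes fixed, the equilibrium is the Sinkhorn scaling of a random matrix. Landa (2022), for bounded entries, and Duan, Lyu and Powell (2026), for sub-exponential entries, show that it concentrates around the scaling of the mean. Theorems 1 and 3 identify the systematic error in that approximation for the PPML score. Theorem 2 finds the limit when there is no mean. Its proof uses the objective method (Aldous and Steele, 2004; Aldous and Lyons, 2007), which Bordenave, Caputo, Chafaï and Piras (2017) apply to heavy-tailed matrices normalized by rows. That a tail index can set an aggregate elasticity is familiar from Eaton and Kortum (2002) and Chaney (2008), where it follows from a continuum of goods on each route. Here each route has a single shock and prices remain random in the limit.

The remedy combines cross-fitting (Chernozhukov et al., 2018) with the country subsampling of EJW, which builds on Politis and Romano (1994).

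**Organization.** Section 2 sets out the model. Section 3 gives the results on PPML, Section 4 presents the remedy, and Section 5 concludes. Appendix A contains the proofs.

## 2. A Data-Generating Process with Equilibrium Feedback

### 2.1 The Structural Gravity Model

There are $N$ countries with sizes $L_i$, and $n=N(N-1)$ international pairs with deterministic covariates $x_{ij}\in\mathbb R^p$. Put $k_{ij}=\exp(x_{ij}'\beta_0)$ and $k_{ii}=\varepsilon_{ii}=1$. For a fixed $\rho\ge0$, equilibrium flows satisfy

$$y_{ij}=A_iB_jk_{ij}\varepsilon_{ij},\qquad \sum_{j=1}^Ny_{ij}=\sum_{j=1}^Ny_{ji}=L_i(A_i/L_i)^{-\rho}.\tag{1}$$

With trade elasticity $\theta=1/\rho$ and wages $W_i$ defined by $A_i=L_iW_i^{-\theta}$, this is the model of EJW with the shock placed inside demand. With $\rho=0$ it is the multilateral resistance system of Anderson and van Wincoop (2003) at fixed incomes. For positive shocks the flows exist and are unique up to units (Sinkhorn, 1967; Alvarez and Lucas, 2007). No statistic below depends on units.

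Let $\mu_{ij}$ be the flows when $\varepsilon\equiv1$, in units such that they sum to $N^2$. Put $M_i=\sum_j\mu_{ij}$ and $m_i=M_i/N$. Let $\tilde x_{ij}$ be the residual from the $\mu$-weighted regression of $x_{ij}$ on exporter and importer dummies over $i\ne j$, with $\tilde x_{ii}=0$. Define

$$\kappa_{ij}=\mu_{ij}\tilde x_{ij},\qquad H_n=n^{-1}\sum\mu_{ij}\tilde x_{ij}\tilde x_{ij}',\qquad \eta_{ij}=\varepsilon_{ij}-1.$$

The estimator $\hat\beta$ is two-way fixed-effect PPML on the international flows, with parameter set $\mathcal B$.

### 2.2 Stochastic Specification

All arrays may change with $N$. The constants $0<c<C<\infty$ do not.

**Assumption 1 (Design).** $|x_{ij}|\le C$ and $c\le L_i\le C$. The set $\mathcal B$ is compact and convex, with $\beta_0$ in its interior. For all $h,a,b$,
$$n^{-1}\sum_{i\ne j}(x_{ij}'h-a_i-b_j)^2\ge c|h|^2.$$

When $\varepsilon\equiv1$, (1) gives $(A_i/L_i)^{1+\rho}\sum_jk_{ij}B_j=1$. So the $A_i$ have bounded ratios, and then so do the $B_j$. Hence $\mu_{ij},m_i\in[c,C]$ and $H_n\succeq cI$. The residuals $\tilde x_{ij}$ are bounded by Lemma A.1.

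**Assumption 2 (Finite-mean shocks).**

(a) The $\varepsilon_{ij}$, $i\ne j$, are independent and nonnegative with mean one.

(b) One of the following holds.

- **(H)** For some $\alpha\in(1,2)$, $t^\alpha\Pr(\varepsilon_{ij}>t)\to c_{ij}\in[c,C]$ as $t\to\infty$, uniformly in $i,j,N$.
- **(F)** For some $r>2$, $\mathbb E\varepsilon_{ij}^r\le C$, and $\sigma_{ij}^2=\operatorname{Var}\varepsilon_{ij}\ge c$. In this case set $\alpha=2$.

(c) $\sup_{i,j,N}\Pr(\varepsilon_{ij}\le t)\to0$ as $t\downarrow0$.

## 3. Why PPML Fails in General Equilibrium

### 3.1 Infinite Variance: A Bias That Dominates the Noise

Let $U$ be the inverse of $u\mapsto u^{-\rho}-u$ on $(0,\infty)$, with $U(t)=(1-t)_+$ if $\rho=0$. It is nonincreasing and 1-Lipschitz, and $U(0)=1$. Let $\Psi(t;m,m')$ be the unique solution $y\ge0$ of

$$y=t\,U(y/m)\,(1-y/m')_+.\tag{2}$$

This is the flow that remains when a demand of size $t$ meets an exporter with income $m$ and an importer with income $m'$. Since $0<t-\Psi\le C\min(t,t^2)$,

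$$K(m,m')=\alpha\int_0^\infty\{t-\Psi(t;m,m')\}\,t^{-\alpha-1}dt$$

is positive and finite for $\alpha\in(1,2)$.

Consider inference on the first coefficient. The procedure of EJW draws $G$ countries at random, re-estimates on the set $\mathcal S$ of pairs among them, and computes $T_{\mathcal S}=(\hat\beta_{\mathcal S,1}-\hat\beta_1)/\widehat{\rm se}_{\mathcal S}$ with heteroskedasticity-robust (HC0) standard errors. With $\hat q$ the quantiles of $T_{\mathcal S}$ over repeated draws, it reports

$$[\hat\beta_1-\hat q_{1-\tau/2}\,\widehat{\rm se},\ \hat\beta_1-\hat q_{\tau/2}\,\widehat{\rm se}].\tag{3}$$

**Theorem 1 (Dominant bias and zero coverage).** *Let flows solve (1), and let Assumptions 1 and 2 hold with (H). Define*
$$b_N=H_n^{-1}\,n^{-1}\sum_{i\ne j}c_{ij}\,\mu_{ij}^\alpha\,K(m_i,m_j)\,\tilde x_{ij}.$$

*(i) $\hat\beta-\beta_0=-N^{1-\alpha}\{b_N+o_p(1)\}$.*

*(ii) The HC0 standard error, and those clustered by exporter, importer or both, are $O_p(N^{-\alpha/2})$.*

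*(iii) If $\liminf|b_{N,1}|>0$, the normal intervals built on these standard errors cover $\beta_{0,1}$ with probability tending to zero. So does (3), for every $G\to\infty$ with $G/N\to0$.*

The bias is of larger order than the error $N^{2/\alpha-2}$ that PPML has without feedback.

**Remark 1 (Direction of the bias).** Suppose the shocks are i.i.d., sizes are equal, and $x_{ij}$ depends only on $i-j$ modulo $N$. Then $m_i=1$, and $\tilde x_{ij}'\beta_0$ is $\log\mu_{ij}$ minus its weighted mean. So $\beta_0'H_nb_N$ is a positive multiple of the $\mu$-weighted covariance of $\log\mu$ and $\mu^{\alpha-1}$, and is at least $c|\beta_0|^2$. With one regressor and $\beta_0\ne0$, part (iii) therefore applies and PPML is biased toward zero.

### 3.2 Infinite Mean: Gravity with the Wrong Elasticity

Call the design *balanced* if all row and column averages of $(k_{ij}^\alpha)$ agree up to a uniform $o(1)$. The design of Remark 1 is balanced. So, almost surely, are bounded i.i.d. covariates and bounded functions of the distance between uniform points on a sphere.

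**Theorem 2 (Convergence to $\alpha\beta_0$).** *Let flows solve (1), and let Assumption 1 hold. Let the $\varepsilon_{ij}$ be positive and i.i.d., with $t^\alpha\Pr(\varepsilon_{ij}>t)\to c_0\in(0,\infty)$ for some $\alpha\in(0,1)$. Let the $L_i$ be i.i.d. (possibly constant) and independent of the shocks, and let $\alpha\beta_0\in\mathcal B$. Suppose that either $\rho=0$, or $0<\rho<\alpha/2$ and the design is balanced. Then*
$$\hat\beta\xrightarrow{p}\alpha\beta_0.$$

Thus a regression on log tariffs reports the trade elasticity $\alpha\theta$ in place of $\theta$.

### 3.3 Finite Variance: A First-Order Bias

**Theorem 3 (Bias under light tails).** *Let flows solve (1), and let Assumptions 1 and 2 hold with (F). Then*
$$\hat\beta-\beta_0=H_n^{-1}\frac1n\sum_{i\ne j}\kappa_{ij}\eta_{ij}-\frac1N\,H_n^{-1}\frac1n\sum_{i\ne j}\sigma_{ij}^2\mu_{ij}^2\Big\{\frac1{(1+\rho)m_i}+\frac1{m_j}\Big\}\tilde x_{ij}+o_p(N^{-1}).$$

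The first term is the usual asymptotically normal one, of order $1/N$. In the setting of Remark 1 with $\beta_0\neq0$, the second is of exactly the same order. The absence of a first-order bias in two-way PPML therefore depends on the errors staying outside the equilibrium.

## 4. Robust Inference via Rescaled PPML

Now assume only that

$$y_{ij}=A_iB_jk_{ij}\varepsilon_{ij},\qquad i\ne j,\tag{4}$$

for arbitrary positive random variables $A_i,B_j$. This covers (1), the model of EJW, and any mixture of structural shocks and measurement error whose product satisfies the assumptions below.

### 4.1 The Procedure

**Step 1. Rescale.** Split the countries at random into two halves, which gives four blocks $I\times J$ of pairs. For each block, and for $i\in I$ and $j\in J$, compute

$$\hat a_i=\frac1{|I|}\sum_{i'\in I}\operatorname*{mean}_{l\notin J}\log\frac{y_{il}}{y_{i'l}},\qquad \hat b_j=\frac1{|J|}\sum_{j'\in J}\operatorname*{mean}_{l\notin I}\log\frac{y_{lj}}{y_{lj'}}.$$

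Each mean runs over those $l$ for which both flows are international and positive. Put $y^*_{ij}=y_{ij}\exp(-\hat a_i-\hat b_j)$.

**Step 2. Estimate.** Run two-way PPML on $y^*$ in each block, keeping the zeros. Let $\check\beta$ be the average of the four estimates. Let $\check{\rm se}^2$ be the sum of the four HC0 variances of the first coefficient, divided by 16. Assign a fixed default value to any statistic that is undefined.

**Step 3. Subsample.** Form the interval (3) with $(\check\beta,\check{\rm se})$ in place of $(\hat\beta,\widehat{\rm se})$, repeating Steps 1 and 2 within each subsample.

Logarithms are used only to choose weights. The identifying restriction remains $\mathbb E\varepsilon_{ij}=1$.

### 4.2 Asymptotic Validity

**Theorem 4 (Validity under arbitrary feedback).** *Let (4) and Assumptions 1, 2(a) and 2(b) hold, and let $\mathbb E[|\log\varepsilon_{ij}|^6;\varepsilon_{ij}>0]\le C$.*

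*(i) The estimator, its standard error and the interval do not depend on $(A_i,B_j)$.*

*(ii) For a bounded deterministic array $\psi_{ij}$,*
$$\check\beta-\beta_0=n^{-1}\sum_{i\ne j}\psi_{ij}\eta_{ij}+o_p(n^{1/\alpha-1})=O_p(n^{1/\alpha-1}).$$
*For this part, (H) can be weakened to $\Pr(\varepsilon_{ij}>t)\le Ct^{-\alpha}$.*

*(iii) If $G\to\infty$, $G/N\to0$ and the number of draws diverges, the coverage of the interval tends to $1-\tau$. Under (F), also $(\check\beta_1-\beta_{0,1})/\check{\rm se}\xrightarrow{d}\mathcal N(0,1)$.*

**Remark 2 (The rate is optimal).** The usual two-point argument (Devroye et al., 2016) applies to the class in (ii). Under $\beta_0$ let $y_{ij}=k_{ij}$. Under $\beta_0+h$, with $|h|=cn^{1/\alpha-1}$, multiply each flow independently by $1+2n(e^{x_{ij}'h+C|h|}-1)$ with probability $1/(2n)$. Both laws satisfy (4) with the tail and log-moment bounds. Their total variation distance is at most $1/2$.

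**Remark 3 (Every tail index).** Let the shocks be i.i.d. and nondegenerate, with the log moment of Theorem 4 and any tail index $\alpha>0$. For $0<\lambda<\alpha/2$, the flows $y_{ij}^\lambda$ satisfy (4) and (F), with coefficient $\lambda\beta_0$ and shock $\varepsilon_{ij}^\lambda/\mathbb E\varepsilon_{ij}^\lambda$. Applying the procedure to them with parameter set $\lambda\mathcal B$ gives $\sqrt n$ normal inference on $\beta_0$, including in the setting of Theorem 2.

## 5. Conclusion

Once bilateral shocks enter market clearing, the main problem with PPML is where it is centered, and estimating the shape of its sampling distribution does not help. Rescaling each block of flows with information from the other blocks removes the problem without a model of the equilibrium.

The results are asymptotic, and I have not measured the bias in data. Theorems 1–3 use the bounded design of EJW, in which domestic sales are a vanishing share of income. They leave open the exact Pareto indices one and two. For $\alpha<1$ with adjusting wages, they also leave open unbalanced designs and $\rho\ge\alpha/2$.

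## Appendix A. Proofs

### A.1 Notation and Proof of Theorem 1

Constants may change from line to line, and "w.p.a.1" means with probability approaching one. A subscript $+$ denotes summation over that index, $\circ$ is the entrywise product, and $\operatorname{osc}$ is maximum minus minimum. I use the inequalities of Rosenthal and of von Bahr and Esseen, Bernstein's inequality for scalars and matrices, and Hoeffding's inequality. By Hoeffding (1963, Theorem 4), bounds on convex functions of a sample sum carry over from sampling with replacement to sampling without it.

The lemmas are in Section A.5. Up to units, (1) is equivalent to $y_{ij}=\mu_{ij}\varepsilon_{ij}u_iv_j$ with

$$u_i^{1+\rho}\sum_j\mu_{ij}\varepsilon_{ij}v_j=M_i,\qquad v_ju_j^\rho\sum_i\mu_{ij}\varepsilon_{ij}u_i=M_j.\tag{A.1}$$

Country $i$ has income $M_iz_i$, where $z_i=u_i^{-\rho}$. The system is invariant under the rescaling $(u,v)\mapsto(tu,t^{-1-\rho}v)$, and I use the normalization of Lemma A.3. Put
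$$\eta^\delta_{ij}=\varepsilon_{ij}1\{\varepsilon_{ij}\le\delta N\}-\mathbb E[\varepsilon_{ij};\varepsilon_{ij}\le\delta N].$$

Since $\alpha+2/\alpha<3$ on $(1,2)$, we can fix $q\in(1,\alpha)$ with $2/q<3-\alpha$.

*Step 1: Reduction to the score.* Apply Lemma A.2 to the international flows. Both margins of country $i$ equal $M_iz_i-\mu_{ii}u_iv_i$. So the relative margin errors are bounded and satisfy

$$\gamma_i=z_i-1+O\big(|u_i-1|+|v_i-1|+|z_i-1|\big)/N.\tag{A.2}$$

By Lemma A.3, $d=O_p(N^{1/q-1})$, so $d^2=o_p(N^{1-\alpha})$. For (i) it remains to show that $s=n^{-1}\sum\tilde x_{ij}y_{ij}$ equals $-N^{1-\alpha}\{H_nb_N+o_p(1)\}$.

Work with one coordinate and fix $\delta\in(0,1)$. With $F=\kappa\circ\eta^\delta$,

$$ns=u'\kappa v+u'Fv-\sum\kappa_{ij}\mathbb E[\varepsilon_{ij};\varepsilon_{ij}>\delta N]u_iv_j+\sum_{\varepsilon_{ij}>\delta N}\tilde x_{ij}y_{ij}.\tag{A.3}$$

*Step 2: Small shocks.* The matrix $\kappa$ has zero row and column sums. Hence
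$$u'\kappa v=(u-1)'\kappa(v-1)=O_p(N^{2/q})=o_p(N^{3-\alpha}).$$
Next,
$$u'Fv=1'F1+(u-1)'F1+1'F(v-1)+(u-1)'F(v-1).$$
The expectations of $(1'F1)^2$, $\|F1\|_2^2$ and $\|F'1\|_2^2$ are at most $C\delta^{2-\alpha}N^{4-\alpha}$. Lemma A.3 gives $\|u-1\|_2+\|v-1\|_2=O_p(N^{1-\alpha/2})$ and $\|F\|_{2\to2}\le\{C\delta+o_p(1)\}N$. Therefore
$$|u'Fv|\le\{\delta^{1-\alpha/2}O_p(1)+o_p(1)\}N^{3-\alpha},$$
with the $O_p(1)$ uniform in $\delta$. In the third term of (A.3) each expectation is $O(N^{1-\alpha})$, so replacing $u_iv_j$ by one costs $o_p(N^{3-\alpha})$.

*Step 3: Large shocks.* Put $\Psi_{ij}=\Psi(\mu_{ij}\varepsilon_{ij};M_i,M_j)$. Both $y_{ij}$ and $\Psi_{ij}$ are $O(N)$. So on the pairs with $\varepsilon_{ij}>N/\delta$, replacing one by the other costs $\delta^\alpha O_p(N^{3-\alpha})$.

Consider a pair with $\delta N<\varepsilon_{ij}\le N/\delta$. Call it *regular* if each of row $i$, column $j$ and row $j$, with entry $(i,j)$ omitted, satisfies
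$$\Big|N^{-1}\sum\mu\eta\Big|\le1/\log N,\qquad N^{-1}\sum|\eta|^q\le\log N.$$
These conditions are independent of $\varepsilon_{ij}$ and fail with probability $o(1)$. So only $o_p(N^{2-\alpha})$ of these pairs are irregular, and they contribute $o_p(N^{3-\alpha})$.

Let $q'$ be the exponent conjugate to $q$. As $v$ is bounded, $N^{-1}\|v-1\|_{q'}^{q'}=O_p(N^{1-q})$, and likewise for $u$. Hölder's inequality and (A.1) then give, uniformly over regular pairs,
$$z_j=1+o_p(1),\qquad\sum_{l\ne j}y_{il}=M_i\{u_i+o_p(1)\},\qquad\sum_{l\ne i}y_{lj}=M_j\{v_j+o_p(1)\}.$$
Market clearing now yields $u_i=U(y_{ij}/M_i)+o_p(1)$ and $v_j=(1-y_{ij}/M_j)_++o_p(1)$. Thus the function
$$y\mapsto y/(\mu_{ij}\varepsilon_{ij})-U(y/M_i)(1-y/M_j)_+$$
is $o_p(1)$ at $y_{ij}$. It vanishes at $\Psi_{ij}$ and has slope at least $c\delta/N$. So $y_{ij}-\Psi_{ij}=o_p(N)$, uniformly over the $O_p(N^{2-\alpha})$ regular pairs.

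The sum $\sum_{\varepsilon_{ij}>\delta N}\tilde x_{ij}\Psi_{ij}$ has independent terms and variance $O(N^{4-\alpha})=o(N^{6-2\alpha})$. Up to the errors already bounded, therefore,
$$ns=-\sum\tilde x_{ij}\,\mathbb E[\mu_{ij}\varepsilon_{ij}-\Psi_{ij};\varepsilon_{ij}>\delta N].$$
The function $\Psi$ is continuous and homogeneous of degree one. By (H), each expectation is, uniformly,
$$N^{1-\alpha}\Big[c_{ij}\mu_{ij}^\alpha\,\alpha\int_{\delta\mu_{ij}}^\infty\{t-\Psi(t;m_i,m_j)\}t^{-\alpha-1}dt+o(1)\Big].$$
Letting $N\to\infty$ and then $\delta\downarrow0$ proves (i).

*Step 4: Standard errors.* By Lemma A.2, the fitted means $\hat\mu$, the fitted residual regressors $\hat x$ and $\hat H^{-1}$ are bounded. The estimated scores are $\hat s_{ij}=(y_{ij}-\hat\mu_{ij})\hat x_{ij}$. Since $y_{ij}\le C\min(\varepsilon_{ij},N)$, both $\sum y_{ij}^2$ and $\sum|\hat s_{ij}|^2$ are $O_p(N^{4-\alpha})$.

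The row means
$$\bar g_i=N^{-1}\sum_j\tilde x_{ij}y_{ij}=u_iN^{-1}\sum_j\kappa_{ij}\{v_j-1+\eta_{ij}v_j\}$$
are bounded. So Lemma A.3 gives
$$\sum_i|\bar g_i|^2=O_p(N^{2-\alpha}),\tag{A.4}$$
and the same holds for columns. Because $\sum_j\hat\mu_{ij}\hat x_{ij}=0$, we have $\hat s_{i+}=N\bar g_i+O(N(d+|s|))$. Hence $\sum_i|\hat s_{i+}|^2=O_p(N^{4-\alpha})$, and likewise for columns. Dividing by $n^2$ proves (ii). The claim about normal intervals follows from $\alpha/2>\alpha-1$.

*Step 5: The subsample estimate.* By Hoeffding's inequality, the $\mu$-weighted row and column means of $\tilde x$ on $\mathcal S$ are uniformly $O_p(\sqrt{\log G/G})$. By Lemma A.1(b), the subsample residual $\tilde x_{\mathcal S}$ differs from $\tilde x$ by an additive array of that order. It follows that $H_{\mathcal S}=H_n+o_p(1)$.

Condition on the flows, and note that $n^{-1}\sum|y_{ij}-\mu_{ij}|^q=O_p(1)$. Each subsample margin is a sample sum from a full row or column. So the von Bahr–Esseen inequality gives $d_{\mathcal S}=O_p(d+G^{1/q-1})=O_p(G^{1/q-1})$.

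Let $\bar g_{\mathcal S}$ be the average of $g=\tilde x(y-\mu)$ over $\mathcal S$. Its conditional mean is $s$. Splitting $g$ into row effects, column effects and a doubly centered remainder bounds its conditional variance by
$$CG^{-1}(\text{mean square of the row and column means of }g)+CG^{-2}(\text{mean square of }g).$$
By Step 4 this is $O_p(N^{2-\alpha}/G^2)$. Also $\bar g_{\mathcal S}=o_p(1)$, by truncating $g$ at a large constant and using its bounded $q$th moment.

The subsample score is $s_{\mathcal S}=\bar g_{\mathcal S}+O_p(d_{\mathcal S}\sqrt{\log G/G})$. Lemma A.2 and part (i) give
$$\hat\beta_{\mathcal S}-\hat\beta=O_p(N^{1-\alpha/2}/G+G^{1-\alpha}).$$

*Step 6: The subsample standard error.* Let $f_{ij}$ be the first coordinate of $H_n^{-1}\tilde x_{ij}$. It is bounded and $n^{-1}\sum\mu f^2\ge c$. So w.p.a.1 at least $cG^2$ pairs in $\mathcal S$ have $|f_{ij}|\ge c$. By (H), w.p.a.1 at least $cG^{2-\alpha}$ of these have $\varepsilon_{ij}\in(G,2G]$.

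For all but a vanishing fraction of the latter pairs, the other shocks in the row, and those in the column, sum to at most $2N$ overall and at most $2G$ within $\mathcal S$. This follows from independence, the weak law and Markov's inequality. For such a pair, (A.1) and Lemma A.3(a) give $u_i,v_j\ge c$, so $y_{ij}\ge cG$. Its subsample margins are $O(G)$, so its subsample fitted mean is $O(1)$ by Lemma A.2. Hence w.p.a.1
$$\widehat{\rm se}_{\mathcal S}^2\ge cG^{-4}G^{2-\alpha}G^2=cG^{-\alpha}.$$

Together with Step 5, this gives
$$T_{\mathcal S}=O_p\big((N/G)^{1-\alpha/2}+G^{1-\alpha/2}\big)=o_p(N^{1-\alpha/2}).$$
By Markov's inequality the quantiles in (3) are also $o_p(N^{1-\alpha/2})$. So both endpoints of (3) lie within $o_p(N^{1-\alpha})$ of $\hat\beta_1$, and (iii) follows from (i). ∎

### A.2 Proof of Theorem 2

Choose $D_{ij}=P_iQ_jk_{ij}^\alpha\in[c,C]$ whose row and column averages are uniformly $1+o(1)$. If $\rho>0$, take $P$ and $Q$ constant, using balance. If $\rho=0$, use Sinkhorn's theorem. In both cases the flows are unchanged when $k_{ij}\varepsilon_{ij}$ is replaced by $w_{ij}=\{D_{ij}/(c_0N)\}^{1/\alpha}\varepsilon_{ij}$. For $i\ne j$ and fixed $t>0$,
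$$N\Pr(w_{ij}>t)=D_{ij}t^{-\alpha}+o(1).$$

In this proof put $u_i=A_i/L_i$, $z_i=u_i^{-\rho}$, $Y_i=L_iz_i$, $\Phi_j=\sum_iL_iu_iw_{ij}$ and $v_j=Y_j/\Phi_j$. The import shares are $\pi_{ij}=L_iu_iw_{ij}/\Phi_j$, and $y_{ij}=\pi_{ij}Y_j$. Write $\pi(S,j)=\sum_{i\in S}\pi_{ij}$.

Normalize $N^{-1}\sum z_i=1$ if $\rho>0$, and set the median of $u$ to one if $\rho=0$. Then $u\ge c$ on a set $S_0$ of at least $N/2$ countries, and the countries with $u\le C$ have total income at least $cN$.

*Step 1: Expansion.* Put $w_j(S)=\max_{i\in S}w_{ij}$. For each $\sigma>0$, w.p.a.1,

$$\#\{j:w_j(S)\le\delta\}\le C_\sigma N\delta^\alpha\quad\text{for all }\delta>0\text{ and all }|S|\ge\sigma N.\tag{A.5}$$

To prove this, fix $\Lambda$ large. If $c_\Lambda$ is small enough, then $\Pr\{w_{ij}\le c_\Lambda(\ell/N)^{1/\alpha}\}\le e^{-\Lambda/\ell}$ for all $\ell\ge1$ and $i\ne j$. For large $\ell$ this follows from the tail condition, and for bounded $\ell$ from positivity. The probability that, for some $\ell$, some $S$ and some $\ell$ importers, all connecting weights lie below this threshold is at most $N4^Ne^{-\Lambda(\sigma N-1)}\to0$. This gives (A.5).

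Truncation gives $\Pr(w_{+j}>t)\le Ct^{-\alpha}$, and the columns are independent. Together with (A.5), this shows that for fixed $a\in(0,\alpha)$ and $\delta>0$, w.p.a.1,

$$\sum_j\{w_{+j}^a+w_j(S_0)^{-a}\}\le CN,\qquad\sum_{i,j}w_{ij}1\{w_{ij}\le\delta\}\le CN\delta^{1-\alpha}.\tag{A.6}$$

*Step 2: Incomes are uniformly integrable.* This is immediate if $\rho=0$. If $\rho>0$, Jensen's inequality gives $\sum_i\pi_{ij}\log(w_{ij}/\pi_{ij})\le\log w_{+j}$. Multiply by $Y_j$ and sum over $j$. Using $\sum_j\pi_{ij}Y_j=Y_i$ and $\Phi_j\ge cw_j(S_0)$, we get
$$\frac1\rho\sum_iY_i\log z_i\le\sum_jY_j\{\log w_{+j}-\log w_j(S_0)\}+CN.$$
Take $a\in(2\rho,\alpha)$. By the inequality $zt\le z\log z+e^t$ and (A.6), the right side is at most $(2/a)\sum Y_j\log z_j+CN$. Hence $\sum z_i\log_+z_i\le CN$.

*Step 3: Tightness.* Suppose $u\ge t$ on a set $S$ with $|S|\ge\sigma N$. Importer $j$ spends at most the share $Cw_{+j}/\{Tw_j(S)\}$ on the countries with $u\le t/T$. By Steps 1 and 2, the income of those countries, divided by $N$, tends to zero as $T\to\infty$, uniformly in $N$ and $t$.

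Since the countries with $u\le C$ have income at least $cN$, the empirical law of $u$ is tight at infinity. It is tight at zero by Markov's inequality if $\rho>0$, and by the same argument with $S=S_0$ if $\rho=0$. Also $v_j\le Cz_j/w_j(S_0)$ is tight.

The flows on pairs with $w_{ij}\le\delta$ total at most $CT^2N\delta^{1-\alpha}$, plus twice the income of the countries with $\max(u,v)>T$. Thus, on the events above,

$$\lim_{\delta\downarrow0}\limsup_NN^{-1}\sum y_{ij}1\{w_{ij}\le\delta\}=0.\tag{A.7}$$

In particular, domestic flows are negligible.

*Step 4: The local limit.* Let $\mathcal G_N$ be the directed network with edge weights $w$ and vertex marks $L$. Local convergence means the following: for every $\delta>0$, the finite neighborhoods of a uniformly chosen vertex, formed with edges of weight above $\delta$, converge in law.

Let $\mathcal T$ be the following tree with root $o$. Each vertex has an independent mark $L$. The weights of its edges to new children, and from new children, form two independent Poisson processes of intensity $\alpha w^{-\alpha-1}dw$.

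All rows and columns of $D$ average to $1+o(1)$. So breadth-first exploration from any vertex converges to $\mathcal T$, uniformly in the vertex. Explorations from finitely many distinct vertices are asymptotically independent. In particular, given $w_{ij}$, the neighborhood of the edge $(i,j)$ has a limit law that does not depend on $(i,j)$.

Fix a bounded deterministic array $f$ with $\sum D_{ij}f_{ij}=0$. First and second moments now show that $\mathcal G_N$ converges locally in probability to $\mathcal T$, and that

$$N^{-1}\sum_{i,j}f_{ij}\,\varphi(\mathcal G_N,i,j)\,1\{w_{ij}>\delta\}\xrightarrow{p}0\tag{A.8}$$

for each bounded continuous local function $\varphi$.

Given any subsequence, pass to a further one along which all the preceding statements hold almost surely, for countably many $\sigma,\delta,\varphi$. Fix such a realization. By Step 3, every subsequence has a further one along which the network with the extra marks $u,v,f$ converges to some $(\mathcal T,u,v,f)$. This limit has three properties.

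(a) It obeys the mass transport principle $\mathbb E\sum_jg(o,j)=\mathbb E\sum_ig(i,o)$ for nonnegative functions $g$ of the marked network and a directed edge. This holds for all local limits of finite networks (Aldous and Lyons, 2007).

(b) Markets clear at every vertex, by (A.7) and Fatou's lemma. Moreover $\mathbb Ez_o=1$, by Step 2.

(c) Every event $\mathcal A$ that does not depend on the root has probability zero or one.

To see (c), suppose $\Pr(\mathcal A)=\sigma\in(0,1)$. Choose $\delta$ with $C_{\sigma/2}\delta^\alpha<(1-\sigma)/2$, and approximate $\mathcal A$ by a local continuity event $\mathcal A'$. Apply (A.5) to the set of countries at which $\mathcal A'$ holds. In the limit, with probability at least $(1+\sigma)/2$, the root has a supplier of weight above $\delta$ at which $\mathcal A'$ holds. By (a), replacing $\mathcal A'$ by $\mathcal A$ changes this probability by at most $\mathbb E[\#\{j:w_{oj}>\delta\};\mathcal A\triangle\mathcal A']$, which can be made arbitrarily small. Since $\mathcal A$ does not depend on the root, $\sigma\ge(1+\sigma)/2$, a contradiction.

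*Step 5: The tree determines the flows.* Rooting at an edge reweights the law by a function of $\mathcal T$ alone. So by (a), the conditional law of $u$ given $\mathcal T$ is the same from both ends of an edge, and hence does not depend on the root. Let $u$ and $u'$ be independent draws from this law. Then $(\mathcal T,u,u')$ also satisfies (a).

Fix $t>0$ and put $S=\{i:u_i'/u_i\le t\}$. By (a) and (b), $\mathbb E[Y_o;o\in S]=\mathbb E[Y_o\pi(S,o)]$. So trade between $S$ and its complement balances in both equilibria.

We have $Y'\le t^{-\rho}Y$ off $S$ and $Y'\ge t^{-\rho}Y$ on $S$. Also $\pi'(S,o)\le\pi(S,o)$, strictly unless $\pi(S,o)\in\{0,1\}$. Therefore
$$\begin{aligned}\mathbb E[Y_o'\pi'(S,o);o\notin S]&\le t^{-\rho}\,\mathbb E[Y_o\pi(S,o);o\notin S]\\&=t^{-\rho}\,\mathbb E[Y_o\pi(S^c,o);o\in S]\le\mathbb E[Y_o'\pi'(S^c,o);o\in S].\end{aligned}$$
The two ends are equal, so $\pi(S,o)\in\{0,1\}$ almost surely. Taking all rational $t$ shows that $u'/u$ is constant across the suppliers of $o$. Hence $\pi'=\pi$. If $\rho=0$, this gives $y'=y$.

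If $\rho>0$, then $Y'<t^{-\rho}Y$ off $S$, so all four expectations vanish. No edge joins $S$ to $S^c$, and $u'/u$ is constant on the tree. The ratios $z_i/z_o$ are therefore functions of $\mathcal T$. So $z_o/\mathbb E[z_o|\mathcal T]$ does not depend on the root, and by (c) it equals one. In both cases the flows are functions of $\mathcal T$.

By (A.8), $\mathbb E\sum_if_{io}\varphi(\mathcal T,i,o)1\{w_{io}>\delta\}=0$. This extends to integrable measurable $\varphi$, so it holds for $\varphi=y_{io}$. Step 2 and (A.7) then give $N^{-1}\sum f_{ij}y_{ij}\to0$ along the subsequence, and hence in probability along the full sequence.

Change units so that the international flows sum to $N^2$. Subtracting a constant from $f$, we have shown that for every bounded deterministic $f$,

$$\sum_{i\ne j}f_{ij}(y_{ij}-D_{ij})=o_p(N^2).\tag{A.9}$$

*Step 6: From flows to the estimator.* Let $\zeta_i=y_{i+}/N$ and $\zeta_j'=y_{+j}/N$ be the international margins. By Step 2 they are uniformly integrable, with maximum $o(N)$.

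By (A.9), $N^{-1}\sum_jf_j(\zeta_j'-1)\to0$ in $L^1$ for every deterministic sequence with $|f_j|\le1$, and hence uniformly over such sequences. Apply this to each row of a bounded array $f$. By uniform integrability,

$$\sum_i\zeta_i\Big|\sum_{j\ne i}f_{ij}(\zeta_j'-1)\Big|=o_p(N^2),\tag{A.10}$$

and the same holds with rows and columns exchanged.

The array $\nu_{ij}=D_{ij}\zeta_i\zeta_j'$ has the gravity form with coefficient $\alpha\beta_0$. By (A.9) and (A.10), its margins are within $o_p(N^2)$ of those of $y$ in $\ell_1$. Also $\sum f\nu$ and $\sum fy$ both equal $\sum fD+o_p(N^2)$.

By Lemma A.1(b), $g=\log(\hat\mu/\nu)$ is bounded. Write $g_{ij}=\tilde x_{ij}'h+a_i+b_j$, where $h=\hat\beta-\alpha\beta_0$, $\tilde x$ is now the $D$-weighted residual, and $a,b$ are bounded. Optimality of PPML over the convex set $\mathcal B$ gives $\sum(y-\hat\mu)g\ge0$. Hence
$$c\sum\nu g^2\le\sum(\hat\mu-\nu)g\le\sum(y-\nu)g=o_p(N^2).$$
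On the other hand, (A.10) and Assumption 1 give
$$\sum\nu g\,\tilde x'h=\sum D(\tilde x'h)^2+o_p(N^2)\ge cN^2|h|^2-o_p(N^2).$$
By Cauchy–Schwarz, $h\xrightarrow{p}0$. ∎

### A.3 Proof of Theorem 3

*Step 1: Linearizing the equilibrium.* We may take $r\le4$. Lemma A.3 gives $\|u-1\|_2+\|v-1\|_2=O_p(1)$. For each $\delta$, w.p.a.1 no shock exceeds $\delta N$. So Lemma A.3(b) gives $\|f\circ\eta\|_{2\to2}=o_p(N)$ for bounded deterministic $f$.

Use the notation in the proof of Lemma A.3. Put $\xi_i^0=\sum_j\mu_{ij}\eta_{ij}/M_i$ and $\omega_j^0=\sum_i\mu_{ij}\eta_{ij}/M_j$. Then $\|\xi-\xi^0\|_2+\|\omega-\omega^0\|_2=o_p(1)$. By Rosenthal's inequality, $\xi^0$ and $\omega^0$ are $O_p(1)$ in $\ell_2$ and $o_p(1)$ in $\ell_\infty$. The same inequality gives, for bounded deterministic $f$,

$$\|f\xi^0\|_\infty+\|f\omega^0\|_\infty=O_p(N^{1/r})=o_p(N^{1/2}).\tag{A.11}$$

Put $u^\circ=-\xi^0/(1+\rho)$ and $v^\circ=-\rho u^\circ-\omega^0$. A Taylor expansion shows that $u-\bar u-u^\circ$ and $v-\bar v-v^\circ$ are $o_p(1)$ in $\ell_2$. By (A.11), $(\bar u,\bar v)$ then satisfies Lemma A.1(a) with error $o_p(N^{-1/2})$. After rescaling by a factor $1+O_p(N^{-1/2})$,
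$$\|u-1-u^\circ\|_2+\|v-1-v^\circ\|_2=o_p(1).$$
By (A.2), $\|\gamma+\rho u^\circ\|_2=o_p(1)$. So in Lemma A.2, $d=O_p(N^{-1/2})$ and $d_*=o_p(N^{-1/2})$.

*Step 2: The score.* With $F=\kappa\circ\eta$, we have $ns=(u-1)'\kappa(v-1)+u'Fv$. The first term is $o_p(N)$ by (A.11). Since $\|F1\|_2+\|F'1\|_2=O_p(N)$,
$$ns=1'F1+u^{\circ\prime}F1+1'Fv^\circ+o_p(N).$$
The sum $\xi^{0\prime}F1$ has $N$ independent terms with bounded moments of order $r/2>1$. So it equals $\sum\kappa_{ij}\mu_{ij}\sigma_{ij}^2/M_i+o_p(N)$. Likewise $1'F\omega^0=\sum\kappa_{ij}\mu_{ij}\sigma_{ij}^2/M_j+o_p(N)$.

Finally, $1'F\xi^0$ is a sum of $O(N^3)$ products $\eta_{ij}\eta_{jl}$ of distinct shocks, with coefficients $O(1/N)$. It has mean zero and variance $O(N)$. Lemma A.2 completes the proof. ∎

### A.4 Proof of Theorem 4

*Step 1: Invariance.* The country effects enter $\hat a_i$ and $\hat b_j$ as $\log A_i$ and $\log B_j$, plus constants common to the block. So they multiply $y^*$ by one scalar per block, which affects neither PPML nor its HC0 variance. This proves (i), and we may set $A_i=B_j=1$.

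Steps 2–4 treat a uniform draw of $G$ countries, where $G\to\infty$ and $G\le N$. This includes the full sample.

*Step 2: The weights.* The mean and moment conditions imply $p_{ij}=\Pr(\varepsilon_{ij}>0)\ge c$. So $\ell_{ij}=x_{ij}'\beta_0+\mathbb E[\log\varepsilon_{ij}|\varepsilon_{ij}>0]$ is bounded. Define
$$a_i^*=\frac1N\sum_{i'}\frac{\sum_{l\ne i,i'}p_{il}p_{i'l}(\ell_{il}-\ell_{i'l})}{\sum_{l\ne i,i'}p_{il}p_{i'l}},$$
and define $b_j^*$ symmetrically.

By the inequalities of Rosenthal and Hoeffding, each inner mean in $\hat a_i$ misses its population value by more than a given constant with probability $O(G^{-3})$. A union bound over pairs, and Hoeffding's inequality for the outer average, give $\max|\hat a_i-a_i^*|=o_p(1)$. The same holds for $\hat b_j$.

Put $\mu_{ij}^*=k_{ij}e^{-a_i^*-b_j^*}\in[c,C]$. Let $\tilde x^*$ and $H^*$ be its full-sample residual and Hessian, and put $\psi_{ij}=(H^*)^{-1}\mu_{ij}^*\tilde x_{ij}^*$.

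*Step 3: Expansion in a block.* Condition on the draw, the split and the shocks outside the block. Then $y^*=\mu^b\circ\varepsilon$, where $\mu^b$ is a fixed gravity array with coefficient $\beta_0$, and the shocks in the block retain their law. By Step 2, Hoeffding's inequality and Lemma A.1(b), the array $\mu^b$, its residual and its Hessian are uniformly within $o_p(1)$ of $\mu^*$, $\tilde x^*$ and $H^*$.

Truncation at $G^{2/\alpha}$, or Chebyshev's inequality under (F), gives

$$\sum f_{ij}\eta_{ij}=O_p(G^{2/\alpha}),\qquad\sum\eta_{ij}^2=O_p(G^{4/\alpha}),\tag{A.12}$$

uniformly over fixed arrays with $|f|\le1$. Thus $s=O_p(G^{2/\alpha-2})$ in Lemma A.2.

For $q\in(1,\alpha)$, the von Bahr–Esseen inequality gives $\|\gamma\|_q=O_p(G^{2/q-1})$, and so $d=O_p(G^{1/q-1})$. The quantity $G^2d_*$ is a maximum of $O(G)$ linear forms in $\eta$ with bounded coefficients. By symmetrization, its mean is at most
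$$C\sqrt{\log G}\ \mathbb E\Big(\sum\eta_{ij}^2\Big)^{1/2}\le C\sqrt{\log G}\,G^{2/q}.$$

For $q$ near $\alpha$, the remainder in Lemma A.2 is therefore $o_p(G^{2/\alpha-2})$. That lemma also bounds the Frobenius norm of $\hat\mu-\mu^b$ by
$$C\{\sqrt G\|\gamma\|_2+\|\gamma\|_2^2+G(d+|s|)\}=o_p(G^{2/\alpha}).$$
Use (A.12) to replace the block weights by $\psi$, and combine the four blocks. With $n_G=G(G-1)$,
$$n_G(\check\beta_{\mathcal S}-\beta_0)=\sum_{\mathcal S}\psi_{ij}\eta_{ij}+o_p(G^{2/\alpha}),\qquad n_G^2\,\check{\rm se}_{\mathcal S}^2=\sum_{\mathcal S}\psi_{ij,1}^2\eta_{ij}^2+o_p(G^{4/\alpha}).$$
Taking $G=N$ proves (ii).

*Step 4: The limit law.* We have $n^{-1}\sum\psi_{ij,1}^2\ge c$. Under (F), Lyapunov's theorem and the weak law show that $(\check\beta_{\mathcal S,1}-\beta_{0,1})/\check{\rm se}_{\mathcal S}$ is asymptotically standard normal.

Under (H), pass to a subsequence along which $n^{-1}\sum c_{ij}(\psi_{ij,1})_\pm^\alpha\to c_\pm$. Then $c_++c_->0$, and the averages over $\mathcal S$ have the same limits in probability. The points $n_G^{-1/\alpha}\psi_{ij,1}\eta_{ij}$ therefore converge to a Poisson process with tails $c_\pm t^{-\alpha}$. Those of modulus below $\delta$ contribute $O(\delta^{2-\alpha})$ to the variance of the centered sum and to the mean of the sum of squares.

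So the statistic converges to the self-normalized stable law of Logan, Mallows, Rice and Shepp (1973) with tail balance $(c_+,c_-)$. This law has a continuous distribution function (see also EJW, Theorem 1(iv) of the first version). The limit is the same for the subsample and the full sample.

*Step 5: Coverage.* By Step 1, a subsample statistic centered at $\beta_{0,1}$ depends only on its own split and the shocks among its own countries. So statistics from disjoint sets of countries are independent. As in EJW, Hoeffding's representation of a subset average then bounds the variance of their distribution function, taken over draws given the data, by $CG/N$. That function therefore converges uniformly, in probability, to the limit in Step 4.

Centering at $\check\beta_1$ changes the statistic by $O_p((G/N)^{2-2/\alpha})=o_p(1)$. Simulation error vanishes as the number of draws grows. So coverage tends to $1-\tau$ along the subsequence, and hence along the full sequence. ∎

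### A.5 Technical Lemmas

A *block* is a set $\{(i,j)\in I\times J:i\ne j\}$, where $I$ and $J$ are equal or disjoint and have sizes of order $N$, with $N$ large. In the first two lemmas, $\mu_{ij}\in[c,C]$ is an array on a block with $n$ pairs. Lemma A.1 also holds with the diagonal included. It uses the contraction argument of Franklin and Lorenz (1989), which EJW apply to weighted two-way fits.

**Lemma A.1 (Stability of scalings).**

*(a) Let $u_i,v_j\in[c,C]$, and let $I=J$ if $\rho>0$. Suppose that $u_i^{1+\rho}\sum_j\mu_{ij}v_j/\mu_{i+}$ and $v_ju_j^\rho\sum_i\mu_{ij}u_i/\mu_{+j}$ are uniformly $1+O(e)$. Then for some $t\in[c,C]$, $tu_i$ and $t^{-1-\rho}v_j$ are uniformly $1+O(e)$.*

*(b) Let $\nu_{ij}=P_iQ_j\mu_{ij}>0$ have total $T$ and margins at most $\delta_*T$, for a small constant $\delta_*$. Then*
$$P_i/P_+\asymp\nu_{i+}/T,\qquad Q_j/Q_+\asymp\nu_{+j}/T,\qquad\nu_{ij}\asymp\nu_{i+}\nu_{+j}/T.$$
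*If all $\nu$-weighted row and column means of an array are at most $e$ in absolute value, its $\nu$-weighted two-way fit $a_i+b_j$ can be chosen with $|a_i|,|b_j|\le Ce$.*

*Proof.* (a) On bounded sets, the map $g\mapsto(\log\sum_j\mu_{ij}e^{g_j}/\mu_{i+})_i$ has a stochastic Jacobian with off-diagonal entries at least $c/N$. It maps zero to zero, so it contracts oscillation by a factor $\lambda<1$. Thus
$$(1+\rho)\operatorname{osc}\log u\le\lambda\operatorname{osc}\log v+Ce,\qquad\operatorname{osc}\log v\le(1+\rho)\operatorname{osc}\log u+Ce.$$
Both oscillations are therefore $O(e)$. Choose $t$ so that one $tu_i$ equals one. The first equation then fixes the level of $v$.

(b) Normalize $P_+=Q_+=1$. Suppose the diagonal is excluded and $Q_1>1/2$. Then
$$T\le C\{P_1(1-Q_1)+1-P_1\}\le C(\nu_{1+}+\nu_{+1}),$$
which is impossible for small $\delta_*$. The same applies to every $Q_j$ and $P_i$. Hence $\nu_{i+}\asymp P_i$, $\nu_{+j}\asymp Q_j$ and $T\asymp1$. These relations are immediate if no diagonal is excluded.

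Any two rows of $(\nu_{ij}/\nu_{i+})$ now overlap in mass at least $c$. So the normal equations give $\operatorname{osc}a\le2e+\lambda\operatorname{osc}b$ and $\operatorname{osc}b\le2e+\operatorname{osc}a$. Setting one $b_j$ to zero gives the bound. ∎

**Lemma A.2 (A deterministic expansion of PPML).** *Let $\mu$ have the gravity form with coefficient $\beta_0$, residual $\tilde x$ and Hessian $H\succeq cI$. Let $y\ge0$ have positive margins. Define $\gamma=(\gamma^{\rm ex},\gamma^{\rm im})$, $d$ and $s$ by*
$$\gamma_i^{\rm ex}=\frac{y_{i+}}{\mu_{i+}}-1,\qquad\gamma_j^{\rm im}=\frac{y_{+j}}{\mu_{+j}}-1,\qquad d=\frac{\|\gamma\|_1}N,\qquad s=\frac1n\sum\tilde x_{ij}y_{ij}.$$
*Let $d_*\le Cd$ be the largest of $|N^{-1}\sum_jf_{ij}\gamma_j^{\rm im}|$ and $|N^{-1}\sum_if_{ij}\gamma_i^{\rm ex}|$, over all rows and columns and over $f$ equal to $\mu$ or a coordinate of $\mu\tilde x$. If $\Delta=d+|s|$ is below a small constant, then*
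$$|\hat\beta-\beta_0-H^{-1}s|\le C(dd_*+d^3+d|s|+|s|^2).$$
*The fitted means, the $\hat\mu$-weighted residuals and the fitted Hessian satisfy, uniformly,*
$$\hat\mu_{ij}=\mu_{ij}(1+\gamma_i^{\rm ex})(1+\gamma_j^{\rm im})\{1+O(\Delta)\},\qquad\hat x_{ij}=\tilde x_{ij}+O(\Delta),\qquad\hat H=H+O(\Delta).$$

*Proof.* Each margin is at most a fraction $C(d+1/N)$ of the total. For positive margins with $y_{i+}+y_{+i}$ below the total, a scaling to these margins exists (Rothblum and Schneider, 1989). So at $\beta=\beta_0+h$, with $h$ small, the profiled means are $\nu_{ij}=\mu_{ij}e^{\tilde x_{ij}'h}P_iQ_j$. By Lemma A.1(b) we can take $P_i\asymp1+\gamma_i^{\rm ex}$ and $Q_j\asymp1+\gamma_j^{\rm im}$.

Put $\bar P_i=\mu_{i+}/\sum_j\mu_{ij}Q_j\asymp1$, and define $\bar Q_j$ likewise. The margin equations read
$$P_i=(1+\gamma_i^{\rm ex})\bar P_i\{1+O(|h|)\},\qquad Q_j=(1+\gamma_j^{\rm im})\bar Q_j\{1+O(|h|)\}.$$
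By Lemma A.1(a) with $\rho=0$, after rescaling, $\bar P,\bar Q=1+O(d+|h|)$. Then
$$Q_j-\bar Q_j=\gamma_j^{\rm im}+O\{|\gamma_j^{\rm im}|(d+|h|)+|h|\}.$$
So its averages against $\mu$ and $\mu\tilde x$ are $O(e)$, where $e=d_*+d^2+|h|$. The same holds for $P$. A second application of Lemma A.1(a), with a rescaling by $1+O(d+|h|)$, gives $\bar P,\bar Q=1+O(e)$. Hence
$$\|P-1\|_1+\|Q-1\|_1\le CN(d+|h|),\qquad\max_i\Big|\sum_j\mu_{ij}\tilde x_{ij}(Q_j-1)\Big|\le CNe.$$
Since $\sum\mu_{ij}\tilde x_{ij}P_iQ_j=\sum\mu_{ij}\tilde x_{ij}(P_i-1)(Q_j-1)$, the profile score is
$$n^{-1}\sum\tilde x_{ij}(y_{ij}-\nu_{ij})=s-Hh+O\{(d+|h|)e\}.$$
It points inward on the sphere $|h|=C_1(|s|+d^2)$ for large $C_1$. The profile objective is concave, so its maximizer is a zero of the score inside this sphere. This gives the expansion and the formula for $\hat\mu$.

The $\hat\mu$-weighted row and column means of $\tilde x$ are $O(\Delta)$. Lemma A.1(b) gives the claim for $\hat x$, and the claim for $\hat H$ follows. ∎

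**Lemma A.3 (The equilibrium response).** *Under Assumptions 1 and 2, the solution of (A.1) can be normalized so that the following hold. Here $q\in(1,\alpha)\cup\{2\}$, and $f$ is any bounded deterministic array.*

*(a) W.p.a.1, $u_i,v_i\le C$, $c\le z_i\le C$ and $y_{ij}\le C\min(\varepsilon_{ij},N)$ for all $i,j$.*

*(b) The $\ell_q\to\ell_q$ norms of $f\circ\eta^\delta$ and its transpose are at most $\{C\delta+o_p(1)\}N$, with $C$ free of $\delta$.*

*(c) The $q$th power of the $\ell_q$ norm is $O_p(N^{2-\min(q,\alpha)})$ for each of $u-1$, $v-1$, $z-1$,*
$$\Big(1\wedge\Big|N^{-1}\sum_jf_{ij}\eta_{ij}v_j\Big|\Big)_i\quad\text{and}\quad\Big(1\wedge\Big|N^{-1}\sum_if_{ij}\eta_{ij}u_i\Big|\Big)_j.$$

*Proof. Step 1: The large shocks form a forest.* Fix $\iota\in(0,1-1/\alpha)$, and call a pair *heavy* if $\varepsilon_{ij}>N^{1-\iota}$. This has probability $O(N^{-1-\iota'})$ for some $\iota'>0$. The expected number of heavy trees with $\ell$ edges is $O(N^{1-\ell\iota'})$. That of heavy cycles of length $\ell\ge2$ is $O(N^{-\ell\iota'})$. So w.p.a.1 the heavy pairs form a forest whose components have at most a constant number $D_0$ of vertices.

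Three further statements hold w.p.a.1.

- In each row and column, the shocks that are not heavy sum to at most $2N$, by Bernstein's inequality.
- For each $\sigma>0$, each row and column has at most $\sigma N$ shocks below some $c(\sigma)>0$, by Assumption 2(c) and Hoeffding's inequality.
- For a fixed $q_0\in(1,\alpha)$, at least $3N/4$ rows satisfy $\sum_j\varepsilon_{ij}^{q_0}\le CN$, by Markov's inequality and independence.

*Step 2: Proof of (a).* Set the median of $u$ to one, and let $Z=\max z_i$. Then $\sum_i\mu_{ij}\varepsilon_{ij}u_i\ge cN$, so $v_j\le Cz_j\le CZ$.

If $\rho=0$, then $Z=1$. If $\rho>0$, bound each heavy flow by the importer's income to get
$$z_i\le CZu_i+C\sum_{j:(i,j)\text{ heavy}}z_j.$$
So either $z_i\le CZ^{\rho/(1+\rho)}$, or $z_i\le Cz_j$ for some heavy $(i,j)$. Starting from the maximizer of $z$, the second case can occur at most $D_0$ times in a row. Thus $Z\le CZ^{\rho/(1+\rho)}$, so $Z\le C$ and $v\le C$.

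Some row has both $u_i\le1$ and $\sum_j\varepsilon_{ij}^{q_0}\le CN$. For this row, (A.1) gives $\sum_j\varepsilon_{ij}v_j\ge cN$. By Hölder's inequality and $v\le C$, at least $cN$ of the $v_j$ exceed $c$. So every row has $\sum_j\mu_{ij}\varepsilon_{ij}v_j\ge cN$, which gives $u\le C$ and $z\ge c$. The bound on $y$ follows.

*Step 3: Proof of (b).* Split $f\circ\eta^\delta$ into three parts: the centered entries that are not heavy, the heavy entries below $\delta N$, and the means of the latter.

The first part has $\ell_1\to\ell_1$ norm $O(N)$ by Step 1. Its spectral norm is $O_p(N^{1-\iota/2}\log N)$ by the matrix Bernstein inequality. By Riesz–Thorin interpolation, its $\ell_q\to\ell_q$ norm is $o_p(N)$. The second part has at most $D_0$ entries in each row and column, so its norm is at most $CD_0\delta N$. The third has entries that are uniformly $o(1)$.

*Step 4: Proof of (c).* Define
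$$X_i=\sum_j\frac{\mu_{ij}v_j}{M_i},\quad\xi_i=\sum_j\frac{\mu_{ij}\eta_{ij}v_j}{M_i},\quad\Phi_j=\sum_i\frac{\mu_{ij}u_i}{M_j},\quad\omega_j=\sum_i\frac{\mu_{ij}\eta_{ij}u_i}{M_j}.$$
Then $u_i=(X_i+\xi_i)^{-1/(1+\rho)}$ and $v_j=u_j^{-\rho}/(\Phi_j+\omega_j)$. Let $\bar u_i=X_i^{-1/(1+\rho)}$ and $\bar v_j=\bar u_j^{-\rho}/\Phi_j$.

By Step 2, $X,\Phi\in[c,C]$ and $X+\xi,\Phi+\omega\ge c$. With $e_i=(1\wedge|\xi_i|)+(1\wedge|\omega_i|)$, it follows that
$$|u_i-\bar u_i|+|v_i-\bar v_i|+|z_i-\bar u_i^{-\rho}|\le Ce_i.$$
So $(\bar u,\bar v)$ satisfies Lemma A.1(a) with error $\|e\|_1/N$. Rescale $(u,v)$ by the bounded factor from that lemma. This rescales $(\bar u,\bar v)$ in the same way, preserves (a), and changes $e$ by a bounded factor. We obtain

$$\|u-1\|_q+\|v-1\|_q+\|z-1\|_q\le C\|e\|_q.\tag{A.13}$$

In a row with no shock above $\delta N$, $\eta_{ij}=\eta_{ij}^\delta+o(1)$ uniformly. By (b), the $\ell_q$ norm of the row vector displayed in (c) is therefore at most
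$$\Big\|\Big(1\wedge\Big|N^{-1}\sum_jf_{ij}\eta_{ij}\Big|\Big)_i\Big\|_q+\#\{(i,j):\varepsilon_{ij}>\delta N\}^{1/q}+\{C\delta+o_p(1)\}\|v-1\|_q.$$
The $q$th power of the first term has mean $O(N^{2-\min(q,\alpha)})$. For $q<\alpha$ this is the von Bahr–Esseen inequality, and for $q=2$ it follows by truncating the shocks at $N$. The count is $O_p(N^{2-\alpha})$. The same bound holds for columns.

Apply these bounds first to $\xi$ and $\omega$, with $\delta$ a small constant. By (A.13), the last term can be absorbed into $\|e\|_q$, which gives $\|e\|_q^q=O_p(N^{2-\min(q,\alpha)})$. All of (c) follows. ∎
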